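\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dn}{^{\downarrow}}

\begin{document}
\begin{frontmatter}

\title{The complexity of Pareto fronts when each constraint involves few objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Models of gene regulation in variable environments lead to linear Multi-objective Optimization Problems (MOPs) in which every variable is an objective and each constraint involves only a few variables. Nghe, Mulder and Tans treated partial order constraints, and asked whether an efficient resolution remains possible whenever the number of objectives per constraint is bounded. We answer this question. With two objectives per constraint, all faces of the Pareto front can be listed in time $N^{O(\min\{r,\log N\})}L^{O(1)}$ per face, where $N$ is the number of objectives, $L$ the input length and $r$ the number of distinct coefficient magnitudes. Under the Exponential Time Hypothesis, both terms of the exponent are optimal up to a constant factor. With three objectives per constraint, it is coNP-hard even to decide whether the front is a single face. The algorithm crosses the facets of the regions dominated by the faces already found, and needs no non-degeneracy assumption. It also lists the maximal cells of tight spans and of tropical polytopes with polynomial delay.
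\end{abstract}

\end{frontmatter}

\section{Introduction}

A gene may be useful in some environments and costly in others, and its regulatory network does not allow the corresponding expression levels to be chosen independently. The best available compromises form a Pareto front with one objective per environment. \citet{Nghe2018} observed that a monotone network constrains these levels by a partial order. For $N$ environments they gave an edge contraction algorithm with a reported running time of $O(N^4N_P)$, where $N_P$ is the number of maximal faces of the front. They closed by asking whether their approach could be extended to solve efficiently linear Multi-objective Optimization Problems (MOPs) with many objectives, but boundedly many in each constraint.

Finding the maximal efficient faces of a linear MOP is a classical problem \citep{Yu1975,Ecker1980,Armand1993}. The usual methods, like the outer approximation algorithm of \citet{Benson1998}, pass through the vertices of the front. A single face can have exponentially many vertices, so this gives no useful bound in terms of $N_P$. Output-sensitive results are known for vertices when the number of objectives is fixed \citep{Bokler2017}. For an unbounded number of objectives, we know of no earlier bound in terms of $N_P$ that covers even the difference constraints $x_i-x_j\le c$.

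Here we determine the complexity of the problem for every bound on the number of objectives per constraint. There are three regimes:
\begin{itemize}
\item with two objectives per constraint and coefficients from any fixed finite set, polynomial time per face suffices;
\item with two objectives per constraint and arbitrary coefficients, quasi-polynomial time per face suffices, and it is necessary under the Exponential Time Hypothesis (ETH);
\item with three or more objectives per constraint, no algorithm is polynomial in the input length and $N_P$ unless $\mathrm{P}=\mathrm{NP}$, even with coefficients $\pm1$.
\end{itemize}

The difficulty for an algorithm is that maximal faces have different dimensions and may touch only at a vertex. We replace each face by the region it dominates. These regions are all full-dimensional, and crossing their facets is enough to reach every face. Facet crossing is familiar from multiparametric programming \citep{Gal1972}, where the regions correspond to optimal bases. Our regions overlap, and there is only one per maximal face.

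The number of facets is bounded by a doubling argument due to \citet{Nelson1978} for two-variable inequalities and to \citet{Gusfield1980} for parametric shortest paths. The matching lower bound adapts the graphs of \citet{Carstensen1983} and \citet{Mulmuley2001}, as presented by \citet{Gajjar2019}. The reduction for three objectives per constraint is related to the coNP-hardness of containment in a projected polyhedron \citep{Kellner2015}.

Section 2 explains how the constraints arise in regulatory networks, and section 3 fixes notations. Section 4 describes the algorithm, and section 5 states its complexity and the lower bounds. Section 6 gives applications. The theorems are proved in the appendices.

\section{Quantitative constraints in regulatory networks}

Let $g_i$ be the expression level of a gene under the input signals $I_i$. In the model of \citet{Nghe2018}, $I_i\le I_j$ implies $g_i\le g_j$, and each $g_i$ is maximized or minimized according to whether the gene is beneficial in environment $i$. This allows arbitrarily sharp responses: a gene can be switched fully on between two almost identical environments.

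Further knowledge of the network gives further inequalities. A limit $\kappa$ on the steepness of the response gives $g_j-g_i\le\kappa\|I_j-I_i\|$. A maximal fold change $\gamma$ gives $g_j\le\gamma g_i$. Two genes sharing a resource satisfy $\alpha g_i+\beta g'_i\le c$. Each of these involves two objectives, and none is an order relation. The same holds for minimal and maximal time lags in scheduling \citep{Dechter1991}.

\section{Notations and formulation of the problem}

\subsection{Pareto optimality}

The feasible set is a non-empty polytope $P=\{x\in\R^N:Ax\le b\}$, with rational data, $M$ rows and binary length $L$. Each coordinate is either maximized or minimized. After changing signs we may assume that all are maximized, and we do so unless stated otherwise.

A point $y$ \emph{dominates} $x$ if $y\ge x$ in every coordinate. A point of $P$ is \emph{efficient} if no other point of $P$ dominates it, and $Par(P)$ is the set of efficient points. A non-empty face of $P$, possibly $P$ itself, is efficient if all its points are. A \emph{Pareto face} is an inclusion-maximal efficient face, and $N_P$ is their number.

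\begin{property}\label{basic}
Every point of $P$ is dominated by an efficient point. A face with an efficient point in its relative interior is efficient. Hence $Par(P)$ is the union of the Pareto faces.
\end{property}

For the first claim, maximize the sum of the coordinates over the dominating points. For the second, let $x$ be relatively interior to a face containing $y$. Then $x=\theta y+(1-\theta)y'$ with $y'$ in the face and $0<\theta\le1$, so any improvement of $y$ gives an improvement of $x$.

\subsection{Dominated regions}

For a non-empty face $F$ and a vector $w$, let $h_F(w)=\max_{x\in F}w\cdot x$, and let $F^w$ be the face of $F$ where the maximum is attained. The \emph{region} of $F$ is the full-dimensional polyhedron
\[
F\dn=F-\R^N_+ .
\]
Let $\W(F)$ be the set of its outer facet normals, taken up to positive scaling. The next property is immediate from the definition, with $e_1,\dots,e_N$ the unit vectors.

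\begin{property}\label{region}
Every $w\in\W(F)$ is non-negative, and
\[
F\dn=\{z: w\cdot z\le h_F(w)\text{ for all }w\in\W(F)\}.
\]
The facet with normal $w$ is $F^w-\mathrm{cone}\{e_i:w_i=0\}$.
\end{property}

We call $w\in\W(F)$ an \emph{exit} of $F$ if $h_F(w)<h_P(w)$.

\subsection{The listing problem}

A face is represented by the set of rows that are tight on all of it. From this set, linear programming gives in polynomial time a relative interior point, the value $h_F(w)$ and the representation of $F^w$.

The problem is to list each Pareto face once. The \emph{delay} of an algorithm is the longest time before the first output, between consecutive outputs, or after the last one \citep{Johnson1988}. We write $r$ for the number of distinct absolute values among the non-zero entries of $A$. The entries of $b$ are unrestricted. Partial orders and difference constraints have $r=1$.

\section{Resolution by crossing the facets of dominated regions}

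\subsection{Two operations on efficient faces}

\noindent\textit{\textbf{Extension}} --- Let $H$ be an efficient face with tight rows $T$. Let $w\ge0$ be constant on $H$, with $h_H(w)<h_P(w)$. Choose $x$ in the relative interior of $H$ and $y\in P^w$, and find an optimal solution $d^*$ of
\begin{equation}\label{lp}
\max\Big\{\sum_i d_i:\ A_Td\le0,\ d\ge y-x\Big\}.
\end{equation}
Then \textsc{Extend}$(H,w)$ is the face with tight rows $\{t\in T:A_td^*=0\}$.

\medskip
\noindent\textit{\textbf{Completion}} --- Let $H$ be an efficient face. While $H$ has an exit $w$ that is constant on $H$, replace $H$ by \textsc{Extend}$(H,w)$. The final face is \textsc{Complete}$(H)$.

\subsection{Facet crossing algorithm}

Put \textsc{Complete}$(P^{(1,\dots,1)})$ in a queue, and repeat the following until the queue is empty:
\begin{enumerate}
\item Remove a face $F$ from the queue and output it.
\item Compute the exits of $F$.
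\item For each exit $w$, compute $G=\textsc{Complete}(\textsc{Extend}(F^w,w))$. Add $G$ to the queue if it has never been in it.
\end{enumerate}

\begin{theorem}\label{correct}
For every polytope $P$, the algorithm outputs exactly the Pareto faces of $P$, each once.
\end{theorem}

The proof is in \ref{app:correct}. As an example, take $x\ge0$ in $\R^3$ with $x_i+x_j\le1$ for all $i\ne j$. One Pareto face is $F=\{(t,1-t,1-t):\frac12\le t\le1\}$. Its region is given by
\[
x_1\le1,\quad x_1+x_2\le1,\quad x_1+x_3\le1,\quad x_2\le\tfrac12,\quad x_3\le\tfrac12 .
\]
The last two inequalities give the exits, which lead to the two other Pareto faces.

\section{Complexity of the algorithm and of the problem}

\subsection{Two objectives per constraint}

When each row involves at most two variables, so does each facet of each region. The exits can then be found by solving problems with only two objectives.

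\begin{theorem}\label{upper}
If every row of $A$ has at most two non-zero entries, the Pareto faces can be listed with delay
\[
N^{O(\min\{r,\log N\})}L^{O(1)}.
\]
In particular, the delay is polynomial for every fixed $r$.
\end{theorem}

This is proved in \ref{app:upper}. For the lower bound we assume ETH \citep{Impagliazzo2001}: there is $\delta>0$ such that 3-SAT with $n$ variables cannot be decided in time $O(2^{\delta n})$.

\begin{theorem}\label{lower}
Assume ETH. There is $c>0$ such that, for problems with at most two variables per constraint, whether $N_P=1$ cannot be decided in time $O(L^{c\log L})$. For every sufficiently large fixed $r$, it cannot be decided in time $O(L^{cr})$ on such problems with at most $r$ coefficient magnitudes.
\end{theorem}

The proof is in \ref{app:lower}. A listing algorithm with total time $t(L)\,p(N_P)$ decides whether $N_P=1$ if it is stopped after $t(L)\,p(1)$ steps. So the exponent in Theorem \ref{upper} has the optimal order in both regimes, whatever dependence $p$ on the number of faces is allowed.

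\subsection{Three objectives per constraint}

\begin{theorem}\label{three}
Deciding whether $N_P=1$ is coNP-hard for problems with at most three variables per constraint and all non-zero coefficients equal to $\pm1$. Unless $\mathrm{P}=\mathrm{NP}$, their Pareto faces cannot be listed in time $L^{O(1)}p(N_P)$ for any function $p$.
\end{theorem}

The proof is in \ref{app:three}. With one variable per constraint the front is a single point, so all bounds on the number of objectives per constraint are now covered.

\section{Applications}

\subsection{Regulatory responses and schedules}

Monotone responses with bounded steepness have $r=1$, for any number of signals and environments. A common bound on the fold change gives $r=2$. In both cases the exact Pareto front is obtained in polynomial time per face. The same holds for schedules with arbitrary time lags and a finite horizon, when each task is wanted as early or as late as possible. If the fold changes or resource costs differ arbitrarily between constraints, the quasi-polynomial bound applies.

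\subsection{Tight spans and tropical polytopes}

The tight span of a finite metric $(d_{ij})$, used in phylogenetics, is the complex of bounded faces of $\{x:x_i+x_j\ge d_{ij}\text{ for all }i,j\}$. Its points are the coordinatewise minimal points of this polyhedron \citep{Dress1984}. The tropical polytope of a real matrix $(v_{ij})$ is isomorphic to the complex of bounded faces of $\{(y,z):y_i+z_j\le v_{ij}\}$, taken modulo the line spanned by $(1,\dots,1,-1,\dots,-1)$ \citep{Develin2004}.

The algorithms of \citet{Herrmann2013} and \citet{Hampe2019} start from a convex hull computation and produce all cells of these complexes. The maximal cells, which can be exponentially fewer, can now be obtained directly.

\begin{corollary}
The maximal cells of the tight span of a rational finite metric, and those of the tropical polytope of a rational matrix, can be listed with polynomial delay.
\end{corollary}

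For the tight span, minimize all coordinates, write the rows with $i=j$ as $x_i\ge0$, and add the bounds $x_i\le1+\max d_{jk}$. Improving a point preserves these bounds, and no minimal point reaches them. The Pareto faces are thus the maximal cells, and Theorem \ref{upper} applies with $r=1$.

For the tropical polytope, maximize all coordinates. A face is bounded modulo the line exactly when every variable occurs in a tight row, that is, when the face is efficient. Let $v=\max|v_{ij}|$. An efficient point translated so that $z_1=0$ has $|z_j|\le2v$ and $|y_i|\le3v$. Now bound all coordinates below by $-3v-1$. This gives a polytope that meets the relative interior of every efficient face, and the bounds are again preserved by improvement. Its Pareto faces are therefore in bijection with the maximal cells.

\section{Discussion and conclusion}

Bounding the number of objectives per constraint does not by itself make a Pareto front tractable. Polynomial time per face extends from partial orders to all two-variable constraints with coefficients in a fixed finite set. Under the stated complexity assumptions it fails for arbitrary coefficients, where the cost is quasi-polynomial, and for three variables per constraint. Both obstructions appear already when one must distinguish one face from several.

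The algorithm uses general linear programming, and we claim no improvement of the running time for partial orders. It also stores the faces already found. Whether the same delay is possible in polynomial space remains open. Finally, Theorem \ref{correct} holds for all polytopes, so polynomial delay follows for any other class in which the facets of the regions can be computed in polynomial time.

\appendix

\section{Proof of the facet crossing algorithm}\label{app:correct}

The proof of Theorem \ref{correct} has three steps:
\begin{description}
\item[Step 1] $H'=\textsc{Extend}(H,w)$ is an efficient face with $H\subseteq H'$ and $h_{H'}(w)>h_H(w)$.
\item[Step 2] \textsc{Complete}$(H)$ is a Pareto face containing $H$, reached after at most $N$ extensions.
\item[Step 3] No Pareto face is missed.
\end{description}

\textbf{Step 1}

Let $K=\{d:A_Td\le0\}$. We have $P-x\subseteq K$, and for each $d\in K$ we have $x+\varepsilon d\in P$ for small $\varepsilon>0$. The vector $y-x$ is feasible for (\ref{lp}). The program is bounded, since a non-zero $d\in K$ with $d\ge0$ would contradict the efficiency of $x$.

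By optimality, no other vector of $K$ dominates $d^*$. Put $x'=x+\varepsilon d^*$ with $\varepsilon>0$ small. If $z\in P$ dominates $x'$, then $(z-x)/\varepsilon\in K$ dominates $d^*$, so $z=x'$. Thus $x'$ is efficient. Its tight rows are $\{t\in T:A_td^*=0\}$, so it is relatively interior to $H'$, and $H\subseteq H'$. By Property \ref{basic}, $H'$ is efficient. Finally, $w\ge0$ gives $w\cdot d^*\ge w\cdot(y-x)>0$.

\medskip\textbf{Step 2}

Each extension increases the dimension, so there are at most $N$. Suppose that an efficient face $H$ has no exit that is constant on $H$. Let $G\supseteq H$ be an efficient face, let $y\in G$, and let $x$ be relatively interior to $H$. Put $x'=x+\varepsilon(y-x)$ with $\varepsilon>0$ small, and consider $w\in\W(H)$.

If $w$ is not constant on $H$, then $w\cdot x<h_H(w)$, so $w\cdot x'\le h_H(w)$. If $w$ is constant on $H$, it is not an exit, so $w\cdot x'\le h_P(w)=h_H(w)$. By Property \ref{region}, $x'\in H\dn$. Since $x'\in G$ is efficient, $x'\in H$. Hence $y$ lies in the affine hull of $H$, and so in $H$. This proves $G=H$.

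\medskip\textbf{Step 3}

The initial face $P^{(1,\dots,1)}$ is efficient. By Steps 1 and 2, the algorithm outputs a non-empty family $\mathcal F$ of Pareto faces, without repetition. Moreover, for every $F\in\mathcal F$ and every exit $w$ of $F$,
\begin{equation}\label{closed}
\text{some }G\in\mathcal F\text{ satisfies }F^w\subseteq G\text{ and }h_G(w)>h_F(w).
\end{equation}
We show that the closed set $U=\bigcup_{F\in\mathcal F}F\dn$ equals $P\dn$.

Suppose not. As $P\dn$ is the closure of its interior, $P\dn\setminus U$ contains a non-empty open set. Choose $p\in U$ on no facet hyperplane of any region $F\dn$, $F\in\mathcal F$. Then choose $p'\in P\dn\setminus U$ so that the segment $[p,p']$ misses all faces of dimension at most $N-2$ of these regions. This is possible because each such face spans, together with $p$, a proper affine subspace.

Let $z\ne p'$ be the last point of the segment in $U$, say $z\in F\dn$. The segment leaves $F\dn$ at $z$. So $z$ is relatively interior to a facet $\Phi$ of $F\dn$, whose normal $w$ satisfies
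\[
h_F(w)=w\cdot z<w\cdot p'\le h_P(w).
\]
Thus $w$ is an exit. Take $G$ from (\ref{closed}). By Property \ref{region}, $G\dn$ contains $\Phi$. It also contains a point $y$ with $w\cdot y>h_F(w)$. The convex hull of $\Phi$ and $y$ contains all points near $z$ on that side of the hyperplane of $\Phi$. So the points of the segment just after $z$ lie in $G\dn\subseteq U$, a contradiction.

Now let $x$ be relatively interior to any Pareto face $F^*$. Since $x\in U$, it is dominated by a point of some $F\in\mathcal F$. Efficiency gives $x\in F$, hence $F^*\subseteq F$, and $F^*=F$ by maximality.

\section{Proof of the bound on the delay}\label{app:upper}

Assume $N\ge2$, and let $F$ be a non-empty face of $P$. Reversing its tight rows and adding them to the system describes $F$ by at most $2M$ rows, each with at most two variables and with the same coefficient magnitudes. We use this description below.
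\begin{description}
\item[Step 1] Every $w\in\W(F)$ has at most two non-zero entries.
\item[Step 2] Each normal with two non-zero entries comes from a path of constraints.
\item[Step 3] The number of normals is at most $M\,N^{O(\min\{r,\log N\})}$.
\item[Step 4] The delay follows.
\end{description}

\textbf{Step 1}

Let $H=F^w$, and let $V$ be the linear space parallel to $H$. The facet in Property \ref{region} has dimension $N-1$. Therefore every vector orthogonal to $V$ and supported within the support of $w$ is a multiple of $w$.

Join two indices when they occur together in a row tight on $H$. The space $V$ is defined by the homogeneous versions of the tight rows. On a connected component, these equations make each coordinate a non-zero multiple of any other. So $V$ has a basis whose supports are distinct whole components.

Take $i$ with $w_i>0$. If $i$ is in the support of no basis vector, then $e_i$ is orthogonal to $V$, and $w$ is a multiple of $e_i$. Otherwise let $\nu$ be the basis vector with $\nu_i\ne0$, with its sign chosen so that $\nu_i>0$. Since $w\cdot\nu=0$, there is $j$ with $w_j>0$ and $\nu_j<0$. The vector $|\nu_j|e_i+\nu_ie_j$ is orthogonal to $V$, so $w$ is a multiple of it.

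\medskip\textbf{Step 2}

Form a directed graph on the $2N$ signed variables $\pm x_m$. A row that can be written $\alpha v-\beta u\le c$, with signed variables $u,v$ of different indices and $\alpha,\beta>0$, gives an arc $u\to v$. The arc carries the increasing map $t\mapsto(\beta t+c)/\alpha$. Each two-variable row thus gives two arcs, $u\to v$ and $-v\to-u$. If $\varphi$ is the composition of the maps along a walk from $u$ to $v$, then $v\le\varphi(u)$ on $F$.

Keep the notation of the second case of Step 1. Let $\Gamma$ be the support of $\nu$, and put $u_m=\mathrm{sign}(\nu_m)x_m$ for $m\in\Gamma$. The left side of a tight row vanishes on $\nu$. So every tight row meeting $\Gamma$ has the form
\[
\alpha u_{m'}-\beta u_m\le c,\qquad \alpha|\nu_{m'}|=\beta|\nu_m|>0 .
\]
Let $\Gamma_0$ be the set of $m\in\Gamma$ such that $u_m$ is reachable from $u_j=-x_j$ along arcs of tight rows. Let $d$ equal $\nu$ on $\Gamma\setminus\Gamma_0$ and zero elsewhere. In the displayed row, $m'\notin\Gamma_0$ implies $m\notin\Gamma_0$, so its left side is non-positive on $d$. Thus $d$ is a feasible direction in $F$ at a relative interior point of $H$.

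If $i\notin\Gamma_0$, then $w\cdot d=w_i\nu_i>0$, contradicting $H=F^w$. So there is a path of at most $N-1$ tight arcs from $-x_j$ to $x_i$. Its composition $\varphi$ satisfies $x_i=\varphi(-x_j)$ on $H$. As $x_j$ is not constant on $H$, the slope of $\varphi$ is $w_j/w_i$, and it determines $w$.

\medskip\textbf{Step 3}

Fix $i,j$. If $\kappa_1,\dots,\kappa_r$ are the coefficient magnitudes, the slope of $\varphi$ is $\prod_s\kappa_s^{n_s}$, with integers $|n_s|\le N-1$ of sum zero. This leaves at most $(2N)^{r-1}$ slopes.

For the other bound, let $g^s_{uv}$ be the pointwise minimum of the compositions along walks from $u$ to $v$ with at most $2^s$ arcs. We allow the empty walk, and omit pairs joined by no such walk. These functions are increasing, concave and piecewise affine, and
\[
g^{s+1}_{uv}=\min_{u'}\ g^s_{u'v}\circ g^s_{uu'} .
\]
The number of pieces is subadditive both under composition of increasing functions and under minima of concave functions. Each $g^0_{uv}$ has at most $2M$ pieces, so $g^s_{uv}$ has at most $2M(4N)^s$.

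Take $s=\lceil\log_2N\rceil$ and $g=g^s_{-x_j,x_i}$. On $F$ we have $x_i\le g(-x_j)\le\varphi(-x_j)$, with equality on $H$. Hence $g=\varphi$ on an interval of positive length, and $\varphi$ is a piece of $g$. Altogether,
\[
|\W(F)|\le\omega:=N+N^2\min\big\{(2N)^{r-1},\ 2M(4N)^{\lceil\log_2N\rceil}\big\}.
\]

\medskip\textbf{Step 4}

By Property \ref{region}, every $e_i$ belongs to $\W(F)$. The normals with support $\{i,j\}$ are exactly the normals of the edges of the Pareto front of the projection of $F$ on $(x_i,x_j)$. The non-dominated vertices of a linear program with two objectives can be listed in polynomial time per vertex (\citealp{Aneja1979}; \citealp[Theorem 5.5]{Bokler2017}). Consecutive vertices give the normals. These have polynomial binary length, since the vertices are projections of vertices of $P$.

The exits of any face are therefore computed in time $\omega L^{O(1)}$. Processing one Pareto face takes at most $\omega$ completions, each with at most $N+1$ computations of exits. Faces are stored as $M$-bit strings in a prefix tree, so a look-up takes polynomial time and numbers do not grow from one operation to the next. The delay is $\omega^2L^{O(1)}$, which proves Theorem \ref{upper}.

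\section{Proof of the quasi-polynomial lower bound}\label{app:lower}

Take a 3-CNF formula with $n$ variables, with at least one clause and no repeated or tautological clause. Let $2\le k\le n$, $q=2^{\lceil n/k\rceil}$ and $D=\{0,\dots,q-1\}$. After adding unused variables, identify assignments with digit strings $d\in D^k$.
\begin{description}
\item[Step 1] We build a shortest path problem whose solution reads the digits of a parameter.
\item[Step 2] We derive two functions $f,g$ that are equal exactly when the formula is unsatisfiable.
\item[Step 3] We build a MOP with $N_P=1$ exactly when the formula is unsatisfiable.
\item[Step 4] We bound its size.
\end{description}

\textbf{Step 1}

The recursion below is a variant of that of \citet{Mulmuley2001}. Put
\[
Q=4q,\quad p_m=Q^{k-m},\quad B=q2^k,\quad K_m=(32BQ^k)^{k+1-m}.
\]
We define a cost $C_m^c(S;\cdot)$ on words of length $2^m-1$ over $D$. It depends on integers $c,S$ and on a parameter $\lambda$. Set $C_0^c=0$. For $m\ge1$, write the word as $\rho'a\rho''$ with middle digit $a$, let $S'$ be $S$ plus the digit sum of $\rho'$, and set
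\begin{equation}\label{rec}
\begin{split}
C_m^c(S;\rho'a\rho'')={}&C_{m-1}^{c-2K_m}(S;\rho')+K_m(p_ma^2-2a\lambda)\\
&+c\,p_mS'a+C_{m-1}^{2K_m}(S'+a;\rho'').
\end{split}
\end{equation}

Fix $d\in D^k$. Put $\lambda_m=\sum_{i\le m}d_ip_i$, and take $\lambda=\lambda(d):=\lambda_k<Q^k$. Let $\pi_0$ be the empty word and $\pi_m=\pi_{m-1}d_m\pi_{m-1}$.

\medskip\noindent\emph{Claim.} If $|c|\le4K_{m+1}$ and $0\le S\le B-q2^m$, then $C_m^c(S;\pi_m)-cS\lambda_m$ does not depend on $S$, and every other word costs at least $K_m/4$ more than $\pi_m$.

\medskip
The case $m=0$ is trivial. For $m\ge1$, the induction hypothesis applies to both recursive terms of (\ref{rec}), because $|c-2K_m|\le4K_m$ and $S'+a\le B-q2^{m-1}$.

Fix $S'$ and let $\Psi$ be the sum of the last three terms of (\ref{rec}). Put $\theta=(\lambda-\lambda_m)/p_m$, so that $0\le\theta\le(q-1)/(Q-1)\le1/4$. When $\rho''=\pi_{m-1}$, the induction hypothesis gives
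\[
\Psi=K_mp_m(a-d_m-\theta)^2+c\,p_mS'a+2K_mS'\lambda_{m-1}+\text{const},
\]
with a constant independent of $a$ and $S'$. Replacing $a=d_m$ by another digit raises the first term by at least $K_mp_m/2$. It changes the second by at most $4K_{m+1}p_mBq\le K_mp_m/4$. For any $a$, choosing $\rho''\ne\pi_{m-1}$ adds at least $K_{m-1}/4$.

So $\Psi$ is minimized at $(d_m,\pi_{m-1})$, with a margin of at least $K_m/4$. Its minimum is affine in $S'$, with slope
\[
c\,p_md_m+2K_m\lambda_{m-1},
\]
whose absolute value is at most $2K_mQ^k$. Choosing $\rho'\ne\pi_{m-1}$ therefore lowers this minimum by at most $2BQ^kK_m$. It raises the first term of (\ref{rec}) by at least $K_{m-1}/4=8BQ^kK_m$, which proves the margin. The coefficient of $S$ in the optimal cost is
\[
(c-2K_m)\lambda_{m-1}+c\,p_md_m+2K_m\lambda_{m-1}=c\lambda_m,
\]
and the claim follows.

In particular, at $\lambda=\lambda(d)$ the cost $C_k^0(0;\cdot)$ has the unique minimizer $\pi_k$, whose digit in position $2^{m-1}$ is $d_m$. Expanding (\ref{rec}) writes this cost as a sum over positions $t=1,\dots,2^k-1$. If position $t$ holds the digit $a$ and the earlier digits have sum $S$, its term is
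\[
K_mp_ma^2+c_tp_mSa-2K_ma\lambda,
\]
where $m$ and the integer $c_t$ depend only on $t$.

Define a layered network $\mathcal A$ on the pairs $(t,S)$ with $0\le t\le2^k-1$ and $0\le S\le t(q-1)$. For each digit $a$, join $(t-1,S)$ to $(t,S+a)$ by a new chain of $q$ arcs. One arc of the chain has cost $K_mp_ma^2+c_tp_mSa$, a further $a$ arcs have cost $-2K_m\lambda$, and the rest have cost zero. The source is $\sigma=(0,0)$, and the last layer is merged into a sink $\tau$.

The paths from $\sigma$ to $\tau$ correspond to the words, with the same costs, and all have $\ell=q(2^k-1)$ arcs. Each arc $e$ has cost $\alpha_e+\beta_e\lambda$, with $\alpha_e$ an integer and $\beta_e\in\{0,-2K_1,\dots,-2K_k\}$.

\medskip\textbf{Step 2}

Associate with any path from $\sigma$ to $\tau$ the assignment formed by its digits in positions $1,2,4,\dots,2^{k-1}$. For each clause, take a copy of $\mathcal A$. At these positions, delete the chains whose digit makes a literal of the clause true. Then delete all nodes on no path from source to sink. Identifying the sources of the copies, and their sinks, gives a network $\mathcal B$. Its paths are copies of exactly those paths of $\mathcal A$ whose assignment falsifies the formula.

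Let $Z=Q^k+2\ell$, $W=\max_e(|\alpha_e|+|\beta_e|Z)$ and $\varepsilon=1/(4\ell^2W^2)$. Give each arc the increasing affine map
\[
\varphi_e(x)=x+\varepsilon(\alpha_e+\beta_ex).
\]
It moves each point of $[-Z,Z]$ by at most $\varepsilon W<1/\ell$. Let $f$ and $g$ be the pointwise minima of the compositions along source-to-sink paths of $\mathcal A$ and of $\mathcal B$, respectively.

If the formula is unsatisfiable, the two networks give the same set of compositions, so $f=g$ everywhere.

Suppose that $d$ satisfies the formula, and let $\lambda=\lambda(d)$. Along any path, the successive images of $\lambda$ stay within $\ell\varepsilon W<1$ of $\lambda$. The final image therefore differs from $\lambda+\varepsilon\cdot(\text{cost of the path})$ by at most $(\ell\varepsilon W)^2=\varepsilon/4$. Costs are integers, and the unique cheapest path of $\mathcal A$ has no copy in $\mathcal B$. Hence
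\begin{equation}\label{gap}
g(\lambda)\ge f(\lambda)+\varepsilon/2 .
\end{equation}

\medskip\textbf{Step 3}

Glue $\mathcal A$ and $\mathcal B$ at $\sigma$ and at $\tau$. For each node $v$, let $|v|$ be the number of arcs on a path from $\sigma$ to $v$. Introduce a maximized variable $y_v$ and a minimized variable $z_v$, subject to
\begin{align}
&-Z\le y_v\le z_v\le Z&&\text{for every node }v,\notag\\
&z_v\le\varphi_e(y_u)&&\text{for every arc }e=(u,v)\text{ of }\mathcal B,\label{cB}\\
&y_v\le\varphi_e(y_u)&&\text{for every arc }e=(u,v)\text{ of }\mathcal A\text{ with }v\ne\tau,\label{cy}\\
&z_v\le\varphi_e(z_u)&&\text{for every arc }e=(u,v)\text{ of }\mathcal A\text{ with }u\ne\sigma.\label{cz}
\end{align}
Let $F_0$ be the face $y=z$. No arc joins $\sigma$ directly to $\tau$. So $F_0$ consists of the points $(\xi,\xi)$ within the bounds such that $\xi_v\le\varphi_e(\xi_u)$ for every arc of both networks.

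The point $\xi_v=-|v|$ belongs to $F_0$, and its only tight rows are $y_v\le z_v$. The face $F_0$ is efficient because it maximizes $\sum_v(y_v-z_v)$. Near this point, a feasible point with $y_v<z_v$ can be improved by raising $y_v$. So no larger face is efficient, and $F_0$ is a Pareto face. By Property \ref{basic}, $N_P=1$ if and only if every feasible point is dominated by a point of $F_0$. Here $(\xi,\xi)$ dominates $(y,z)$ when $y\le\xi\le z$.

\emph{Suppose the formula is unsatisfiable}, and let $(y,z)$ be feasible. Set $\xi_v=y_v$ on $\mathcal B$, including $\sigma$ and $\tau$. On the inner nodes of $\mathcal A$, define in order of increasing $|v|$
\[
\xi_v=\min\Big\{z_v,\ \min_{e=(u,v)}\varphi_e(\xi_u)\Big\}.
\]
Induction with (\ref{cy}) gives $y\le\xi\le z$. By (\ref{cB}), $\xi$ satisfies the inequalities of all arcs of $\mathcal B$, so $\xi_\tau\le g(\xi_\sigma)=f(\xi_\sigma)$. By definition it satisfies those of the arcs of $\mathcal A$ that do not end at $\tau$.

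Consider an arc $e=(u,\tau)$ of $\mathcal A$, and follow the minima backwards from $u$. If we reach $\sigma$, then $\varphi_e(\xi_u)$ is the image of $\xi_\sigma$ along a whole path, so it is at least $f(\xi_\sigma)\ge\xi_\tau$. Otherwise it is the image of $z_v$ along a path from an inner node $v$ to $\tau$. By (\ref{cz}) it is then at least $z_\tau\ge\xi_\tau$. Thus $(\xi,\xi)\in F_0$, and $N_P=1$.

\emph{Suppose the formula is satisfiable}, and take $\lambda$ as in (\ref{gap}). For $v$ in $\mathcal B$, let $y_v=z_v$ be the least image of $\lambda$ along a path of $\mathcal B$ from $\sigma$ to $v$. The values at $\sigma$ and $\tau$ are $\lambda$ and $g(\lambda)$, and (\ref{cB}) holds. On the inner nodes of $\mathcal A$, put
\[
y_v=\lambda-|v|,\qquad z_v=g(\lambda)+\ell-|v| .
\]
Since $|g(\lambda)-\lambda|<1$, we have $-Z\le y_v\le z_v\le Z$. Since $\varphi_e(x)\ge x-1$ on $[-Z,Z]$, the rows (\ref{cy}) and (\ref{cz}) hold. A dominating point of $F_0$ would have $\xi_\sigma=\lambda$ and $\xi_\tau=g(\lambda)>f(\xi_\sigma)$, which the arcs of $\mathcal A$ forbid. So $N_P\ge2$.

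\medskip\textbf{Step 4}

Each constraint has at most two variables. The coefficient magnitudes are $1$ and the numbers $1-2\varepsilon K_m$, so there are at most $k+1$. There are $O(n^3)$ copies of a network with $O(4^kq^3)$ arcs, and all numbers have $n^{O(1)}$ bits. The length $L$ and the construction time are therefore at most $2^{C(k+n/k)}n^{O(1)}$, for an absolute constant $C$.

Let $\delta$ be the constant in ETH. For $k=\lceil\sqrt n\rceil$ we have $L=2^{O(\sqrt n)}$. An $O(L^{c\log L})$ algorithm would then decide 3-SAT in time $O(2^{\delta n})$ if $c$ is small enough.

For fixed $r$, take $k=r-1$. An $O(L^{cr})$ algorithm would decide 3-SAT in time $(2^{Cn/k}+2^{2cCn})n^{O(1)}$. This contradicts ETH when $c\le\delta/(4C)$ and $k\ge2C/\delta$. Theorem \ref{lower} follows.

\section{Proof of hardness for three objectives per constraint}\label{app:three}

Take a 3-CNF formula with $n\ge4$ variables and three distinct variables in each clause. For $i=1,\dots,n$, we maximize $u_i,\bar u_i,y_i,s_i$ and minimize $z_i$. We also minimize one further variable $\eta$. All variables lie in $[0,n]$. With $s_0=0$, the constraints are
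\begin{gather*}
u_i+\bar u_i\le1,\qquad y_i\le u_i,\qquad y_i\le\bar u_i,\qquad y_i+\eta\le z_i,\\
s_i\le s_{i-1}+y_i,\qquad s_n+\eta\ge1 .
\end{gather*}
The variables $u_i,\bar u_i$ stand for the two literals of index $i$. For each clause, we also require that its three literal variables have sum at least $1$.

Let $F_0$ be the face on which $\eta=0$, $u_i+\bar u_i=1$, $y_i+\eta=z_i$ and $s_i=s_{i-1}+y_i$ for all $i$. It contains the point
\[
u_i=\bar u_i=\tfrac12,\qquad y_i=z_i=\tfrac13,\qquad s_i=\tfrac i3,\qquad\eta=0,
\]
at which no other row is tight. The face $F_0$ maximizes
\[
\sum_i(u_i+\bar u_i)-\eta+\sum_j\Big(s_j-\sum_{i\le j}y_i\Big)+(n+1)\sum_i(y_i-z_i).
\]
In this sum every maximized variable has a positive coefficient and every minimized variable a negative one, so $F_0$ is efficient. Near the point above, slack in a defining row of $F_0$ allows an improvement, by lowering $\eta$, raising $u_i$, lowering $z_i$ or raising $s_i$, respectively. So $F_0$ is a Pareto face, and $N_P=1$ exactly when every feasible point is dominated by a point of $F_0$.

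\emph{Suppose the formula is satisfiable.} Let $u,\bar u$ encode a satisfying assignment, and put $y_i=s_i=0$ and $z_i=\eta=1$. This point is feasible. A feasible point dominating it has the same $u,\bar u$, hence $y=s=0$ and $\eta\ge1$. It is not in $F_0$, so $N_P\ge2$.

\emph{Suppose the formula is unsatisfiable}, and take any feasible point. Raise each $\bar u_i$ to $1-u_i$, and put $\mu_i=\min\{u_i,\bar u_i\}$. For each $i$, make the literal with the larger value true, breaking ties arbitrarily. Some clause is then false. Its three literal variables equal the corresponding $\mu_i$, so its constraint gives $\sum_i\mu_i\ge1$.

We also have $y\le\mu$ and $\sum_iy_i\ge s_n\ge1-\eta$. We can therefore raise $y$, by at most $\eta$ in total, to a vector $y'\le\mu$ with $\sum_iy'_i\ge1$. Then $y'_i\le y_i+\eta\le z_i$. Taking $z'=y'$, $s'_j=\sum_{i\le j}y'_i$ and $\eta'=0$ gives a dominating point of $F_0$. So $N_P=1$.

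This proves coNP-hardness. The statement on listing in Theorem \ref{three} follows by the stopping argument of section 5.

\end{document}
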